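# How Many Training Stages Does a Mixture of Generative Models Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of generative models is often built by clustering the data, training one generator per cluster and optimizing the weights. With $J$ balanced clusters, $n$ observations and misclassification rate $\epsilon$, the known guarantee in Maximum Mean Discrepancy (MMD) is of order $\Delta=\max\{\epsilon,\sqrt{J/n}\}$. We determine how far it can be improved when training proceeds in $r$ stages. Each generator is fixed once, after seeing its own cluster and those of earlier stages. For well-specified generator families, a Gaussian kernel, equal mixing proportions, large $J$, $n\gtrsim J\log^2J$ and every $r\ge2$, the worst-case minimax risk is

$$\frac{\Delta}{\sqrt J}\,\min\Big\{J^{1/(2^{r+1}-2)},\ \Delta^{-2^{1-r}}\Big\}$$

up to absolute constants. The lower bound allows arbitrary training rules, adaptive schedules and oracle weights. The upper bound uses only approximate minimum-MMD fits to signed targets. In particular, with exact clusters and $n\ge J^2$, about $\log_2\log_2J$ stages are necessary and sufficient for the rate $n^{-1/2}$, while a deterministic schedule chosen independently of the families needs $\Omega(J)$ stages.

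## 1 Introduction

Mixtures allow different generative models to specialize in different parts of a dataset. Training them separately is attractive, particularly when each cluster is held by a different party. Faul et al. (2026) analyze this strategy for imperfect clusters. For clusters of equal size and exact fits, their Corollary 3.5 bounds the expected MMD by

$$4\epsilon+4\sqrt{J/n}+2/\sqrt n .$$

A joint fit of the whole mixture has expected error at most $2/\sqrt n$ (Chérief-Abdellatif & Alquier, 2022, Theorem 3.1). The gap arises because separately trained generators can all err in the same direction.

We ask how much coordination is needed to narrow this gap. Generators are released in $r$ stages. Later ones may use everything contained in earlier clusters, but a released generator is final. One stage corresponds to separate training, and $J$ stages to fully sequential training. Table 1 shows that the first few stages bring most of the improvement.

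| Stages | Minimax risk, up to constants |
|---|---|
| $1$ | $\epsilon+J^{1/2}n^{-1/2}$ |
| $2$ | $\epsilon J^{-1/3}+J^{1/6}n^{-1/2}$ |
| $3$ | $\epsilon J^{-3/7}+J^{1/14}n^{-1/2}$ |
| at least $\log_2\log_2J$ | $\epsilon J^{-1/2}+n^{-1/2}$ |

Table 1: Rates under the hypotheses of Theorem 3.5, in the regime $\Delta\le J^{-1/2}$.

The contributions are the following.

1. For a Gaussian kernel, equal proportions, large $J$ and $n\gtrsim J\log^2J$, we prove a lower bound for all $r$-stage procedures. It is tight for every $r\ge2$, with constants independent of $r$.
2. We give an algorithm attaining it. Its main guarantee also holds for any bounded kernel, any mixing proportions and non-convex well-specified families.
3. We show that the schedule matters. With exact clusters and $n\ge J^2$, a random order reaches the rate $n^{-1/2}$ in $O(\log\log J)$ stages, whereas an order fixed in advance needs $\Omega(J)$.

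## 2 Related work

The closest result is Corollary 3.5 of Faul et al. (2026), whose sampling and misclassification model we adopt. It builds on the theory of minimum-MMD estimation (Briol et al., 2019; Chérief-Abdellatif & Alquier, 2022). Tolstikhin et al. (2017) add generators sequentially, while Banijamali et al. (2017) and Locatello et al. (2018) train them in parallel. Rezaei et al. (2025) and Cortes et al. (2026) combine frozen generators. In distributed estimation, it is well known that averaging does not remove a bias shared by local estimators (Zhang et al., 2013). To our knowledge, the dependence of the mixture's risk on the number of stages has not been determined before.

Protocols in which each party acts in exactly one round are called sequentially interactive; see Gopi et al. (2020). Doubly exponential trade-offs are familiar from that work and from batched bandits (Perchet et al., 2016; Gao et al., 2019). Our stage sizes and our pigeonhole argument over stages are adapted from the bandit papers. Three features differ here. Each cluster has its own arbitrary set of feasible outputs in a Hilbert space. Misclassification can only move points between clusters. Finally, reweighting can discard early mistakes, which produces the second term in our rate.

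The residual recursion in our algorithm is a form of Blackwell's (1956) approachability strategy, related to kernel herding (Chen et al., 2010). Reusing a random iterate is the online-to-batch idea (Cesa-Bianchi et al., 2004). Learning a correction from a random prefix is standard in online linear programming (Agrawal et al., 2014), whose batched version Xu et al. (2024) study under regularity assumptions in fixed dimension.

## 3 Learning mixtures of generative models in stages

We observe $n$ i.i.d. points from $\mathbb P_{\rm mix}=\sum_{i=1}^J\lambda_i\mathbb P_i$, with $J\ge2$. Each point has a hidden label recording its component. Let $n_i$ count the points with label $i$, let $\hat\lambda_i=n_i/n$, and let $\hat P$ be the empirical distribution.

The kernel $k$ is measurable, satisfies $k(x,x)\le1$, and has a separable reproducing kernel Hilbert space $\mathcal H$. We identify finite signed measures with their embeddings in $\mathcal H$, so that $\mathrm{MMD}_k(P,Q)=\|P-Q\|$. Generator $i$ must belong to a known family $\mathcal F_i$ of distributions. The symbols $c,C,C_0$ denote positive absolute constants.

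### 3.1 Imperfect clusters and staged procedures

**Assumption 3.1** *For every $i$, $\mathbb P_i\in\mathcal F_i$.*

**Assumption 3.2** *The sample is partitioned into clusters, the $i$th of which has $n_i$ points, at most $\epsilon n_i$ of them with a label other than $i$. Here $\epsilon\in[0,1]$.*

The partition is otherwise arbitrary and may be random. A cluster is observed as a multiset, and $\tilde P_i$ denotes its empirical distribution.

**Assumption 3.3** *For some $\chi\in[0,1]$, there are measurable maps $\mathrm{Fit}_i:\mathcal H\to\mathcal F_i$ such that*

$$\|\mathrm{Fit}_i(\nu)-\nu\|^2\le\inf_{Q\in\mathcal F_i}\|Q-\nu\|^2+\chi^2\qquad\text{for all }\nu\in\mathcal H .$$

These are versions of Assumptions 3.2–3.4 of Faul et al. (2026). The third is stronger than theirs, since it allows signed targets and measures slack in squared MMD. For $\chi>0$ such maps always exist: take the first suitable element of a countable dense subset of $\mathcal F_i$.

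**Definition 3.4** *An $r$-stage procedure has a random seed independent of the data and the clustering. At stage $s=1,\dots,r$, it selects a set $T_s$ of unopened clusters, using the seed and the clusters opened earlier. Each $i\in T_s$ is opened and releases $Q_i\in\mathcal F_i$, computed from the seed, cluster $i$ and the clusters of earlier stages. The sets $T_s$ may be empty and must partition $[J]$. The output is $\sum_iw_iQ_i$, where the probability vector $w$ may depend on all the data.*

For $k(x,y)=e^{-(x-y)^2/2}$ on $\mathbb R$ and $\lambda_i=1/J$, define

$$\mathcal R_r=\sup_{\mathcal F_1,\dots,\mathcal F_J}\ \inf_{r\text{-stage procedures}}\ \sup\ \mathbb E\Big\|\sum_iw_iQ_i-\mathbb P_{\rm mix}\Big\| .$$

The inner supremum is over components and clusterings satisfying Assumptions 3.1 and 3.2. Put

$$\Delta=\max\{\epsilon,\sqrt{J/n}\},\qquad\gamma_r=\frac1{2^{r+1}-2},\qquad G_r=\min\{J^{\gamma_r},\Delta^{-2^{1-r}}\}.$$

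### 3.2 The minimax rate

**Theorem 3.5** *Let $J\ge C_0$, $n\ge C_0J\log^2J$, $\epsilon\in[0,1]$ and $r\ge2$. Then*

$$c\,\frac{\Delta G_r}{\sqrt J}\le\mathcal R_r\le C\,\frac{\Delta G_r}{\sqrt J}.$$

*The lower bound holds for convex families with at most $r$ parameters, even if $w$ is chosen with knowledge of $\mathbb P_{\rm mix}$. For $r=1$ the lower bound still holds, and the upper bound holds when $\Delta\le J^{-1/2}$.*

The branch $J^{\gamma_r}$ of the upper bound holds more generally.

**Theorem 3.6** *Under Assumptions 3.1–3.3, for any kernel as above, any $\lambda$ and any $n,r\ge1$, Algorithm 1 with $G=J^{\gamma_r}$ satisfies*

$$\mathbb E\Big\|\sum_iw_iQ_i-\mathbb P_{\rm mix}\Big\|\le C\,J^{\gamma_r}\Big((\epsilon+\chi)\|\lambda\|_2+\frac1{\sqrt n}\Big).$$

The upper bounds are proved in Appendix A and the lower bound in Appendix B. Since $G_r\ge1$, no number of stages improves on the order $\Delta/\sqrt J$. We can count the stages needed to reach it.

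**Corollary 3.7** *In the setting of Theorem 3.5, fix $A\ge2C$ and let $V=\max\{4,\min\{J,1/\Delta\}\}$. The least $r\ge2$ with $\mathcal R_r\le A\Delta/\sqrt J$ is $\log_2\log_2V+O_A(1)$.*

Indeed, both exponents in $G_r$ lie in $[2^{-r-1},2^{1-r}]$. Hence $G_r\le V^{2^{1-r}}$, and $G_r\ge V^{2^{-r-1}}$ whenever $V>4$. When $\epsilon=0$ and $n\ge J^2$, the target rate is $n^{-1/2}$ and the count is $\log_2\log_2J+O_A(1)$.

**Proposition 3.8** *In the setting of Theorem 3.5, let $\epsilon=0$ and $n\ge J^2$. For every deterministic partition $T_1,\dots,T_r$ of $[J]$, there are convex one-parameter families on which every procedure with that schedule has worst-case expected error at least $c\sqrt{J/(rn)}$.*

The proof is in Appendix C.

## 4 STAIR algorithm

We call the algorithm STAIR, for Staged Training Against Inherited Residuals. For $y\in\mathcal H$, define

$$Q_i(y)=\mathrm{Fit}_i\Big(\tilde P_i-\frac y{2\hat\lambda_i}\Big),\qquad v_i(y)=\hat\lambda_i\big(Q_i(y)-\tilde P_i\big).$$

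Thus $Q_i(0)$ is the ordinary fit, and $Q_i(y)$ is pushed against the error direction $y$. For an empty cluster, $Q_i(y)$ is any fixed member of $\mathcal F_i$ and $v_i(y)=0$.

### 4.1 Step 1: scheduling

Given $G\ge1$, set

$$x_j=2^{-j}J\,G^{2-2^{j+1}}\quad(0\le j\le r),\qquad N_0=0,\qquad N_s=\lfloor x_{r-s}\rfloor\quad(1\le s\le r).$$

Then $N_r=J$ and $N_{r-1}\le J/2$. Draw a uniform permutation $\pi$ of $[J]$ and let $T_s=\{\pi(t):N_{s-1}<t\le N_s\}$.

### 4.2 Step 2: training against residuals

On the clusters already opened, the coordinator computes

$$R_0=0,\qquad R_t=R_{t-1}+v_{\pi(t)}(R_{t-1}).$$

These are auxiliary fits, and they do not replace released generators. New generators then reuse the residuals at random.

**Algorithm 1 (STAIR)**

**Input:** the clusters, the maps $\mathrm{Fit}_i$, $r$ and $G$.

1. Draw the schedule of Section 4.1.
2. For $s=1,\dots,r$:
   - If $N_{s-1}=0$, each $i\in T_s$ releases $Q_i=Q_i(0)$.
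   - Otherwise, compute $R_t$ up to $t=N_{s-1}$. Each $i\in T_s$ independently draws $t_i$ uniformly from $[N_{s-1}]$ and releases $Q_i=Q_i(R_{t_i-1})$.
3. Choose the probability vector $w$ minimizing $\|\sum_iw_iQ_i-\hat P\|$.

**Output:** $\sum_iw_iQ_i$.

**Remark 4.1** *The algorithm makes at most $3J/2$ calls to the maps $\mathrm{Fit}_i$. The auxiliary calls are sequential, so $r$ measures rounds of access to new clusters and not running time.*

## 5 Hard instances

The lower bound hides one sign at each of several scales. All scales are present simultaneously, so adapting the schedule cannot avoid them.

Let $m=n/J$. Fix $D\ge1$ and integers

$$h_0\ge\dots\ge h_{D-1}\ge1,\qquad h_j\le2^{-14}4^{-j}J.\tag{1}$$

The sign at scale $j$ will be hard to learn from $h_j$ clusters. We use two sets of parameters.

| Case | $p_j$ | $\eta_j$ |
|---|---|---|
| (a) $\epsilon\le m^{-1/2}$ | $2^{-j-2}$ | $2^{-j}/(64\sqrt{mh_j})$ |
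| (b) $\epsilon>m^{-1/2}$ | $\epsilon\,2^{-j-5}$ | $2^{-j}/(64\sqrt{h_j})$ |

In both cases $\bar p=\sum_jp_j\le1/2$ and

$$p_j\eta_j\ge2^{-11}\,4^{-j}\Delta/\sqrt{h_j}.\tag{2}$$

### 5.1 Generator families

Choose distinct points of $3\mathbb Z$: *tags* $o_1,\dots,o_J$, and pairs $a_j^-,a_j^+$ for $0\le j<D$. Let $\mathcal F_i$ consist of the distributions

$$\mathbb P_{i,\theta}=(1-\bar p)\delta_{o_i}+\sum_jp_j\Big(\frac{1+\theta_j}2\delta_{a_j^+}+\frac{1-\theta_j}2\delta_{a_j^-}\Big),\qquad|\theta_j|\le\eta_j .$$

Draw independent uniform signs $\sigma_j$ and give every true component the parameter $\theta_j=\sigma_j\eta_j$. The truth is then a vertex of the parameter box, so the generators' errors at a given scale cannot cancel. The tags make uneven weights costly.

### 5.2 Clustering

The *skeleton* of the sample records, for each point, its label and whether it is a tag or belongs to scale $j$. It is independent of $\sigma$. Given the skeleton and $\sigma$, the points of scale $j$ independently equal $a_j^+$ with probability $(1+\sigma_j\eta_j)/2$. Let $M_j$ be the number of points of scale $j$.

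Call the skeleton *regular* if $m/2\le n_i\le2m$ for all $i$. In case (b), also require that each true cluster has at most $\epsilon m/4$ non-tag points, and that $np_j/2\le M_j\le2np_j$ for all $j$.

In case (a), or if the skeleton is irregular, use the true clusters. Otherwise let $L=\lfloor\epsilon m/2\rfloor$ and proceed as follows.

1. Remove $L$ points from each true cluster, including all its non-tag points.
2. Sort the $JL$ removed points by a fixed order of the atoms in which $a_j^-$ immediately precedes $a_j^+$.
3. Cut the sorted list into $J$ consecutive blocks of length $L$.
4. Give one block to each cluster by a uniformly random bijection.

For large $C_0$ we have $\epsilon m/4\le L\le\epsilon n_i$, so this is possible and Assumption 3.2 holds. Almost every block consists of copies of one atom. A whole cluster therefore carries about as much information about $\sigma$ as a single observation.

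## 6 Discussion

Under the hypotheses of Theorem 3.5, the cluster-wise guarantee of Faul et al. (2026) has the right order for one stage when $\Delta\le J^{-1/2}$. In that regime, two stages improve it by a factor $J^{1/3}$, and $\log_2\log_2J$ stages by $J^{1/2}$. Further stages gain only a constant. The remaining term $\epsilon/\sqrt J$ separates staged training from joint training.

The lower bound is a worst-case statement. It uses discrete components that share atoms, a fixed bandwidth and equal proportions, and smoother or well-separated families may be easier. It does not cover procedures that revise every generator after seeing all the data, such as the refinement step of the BIRD algorithm of Faul et al. The upper bound assumes global approximate optimization over each family, which may be hard for neural generators. The sharp rate for unequal proportions is left open.

## A Proof of the upper bounds

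We repeatedly use the following fact. If $T$ is a uniform $\ell$-element subset of a finite set $I$, and the vectors $(z_i)_{i\in I}$ have mean $\bar z$, then

$$\mathbb E\Big\|\sum_{i\in T}z_i-\ell\bar z\Big\|^2\le\frac\ell{|I|}\sum_{i\in I}\|z_i\|^2.\tag{3}$$

It holds because distinct centered draws have non-positive expected inner product.

### A.1 The size of the local errors

Let $u_i=\hat\lambda_i(\mathbb P_i-\tilde P_i)$, with $u_i=0$ for empty clusters. Define

$$U=\sum_iu_i,\qquad b_i^2=\|u_i\|^2+\hat\lambda_i^2\chi^2,\qquad\beta^2=\frac1J\Big(\sum_ib_i^2+\|U\|^2\Big).$$

Since the clusters partition the sample, $U=\sum_i\hat\lambda_i\mathbb P_i-\hat P$. The misclassifications cancel in this sum, and conditioning on the labels gives $\mathbb E\|U\|^2\le1/n$.

Let $\hat P_i$ be the empirical distribution of the true cluster. Then $\|\hat P_i-\tilde P_i\|\le2\epsilon$ and $\sum_i\mathbb E[\hat\lambda_i^2\|\mathbb P_i-\hat P_i\|^2]\le1/n$. Also $\mathbb E\|\hat\lambda\|_2^2\le\|\lambda\|_2^2+1/n$. Therefore

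$$\mathbb E[J\beta^2]\le\frac3n+(8\epsilon^2+\chi^2)\Big(\|\lambda\|_2^2+\frac1n\Big)\le12\tau^2,\qquad\tau:=(\epsilon+\chi)\|\lambda\|_2+\frac1{\sqrt n}.\tag{4}$$

Comparing the fit with $\mathbb P_i\in\mathcal F_i$ gives $\|v_i(y)+y/2\|^2\le\|u_i+y/2\|^2+\hat\lambda_i^2\chi^2$. Expanding,

$$\|v_i(y)\|^2+\langle y,v_i(y)\rangle\le b_i^2+\langle y,u_i\rangle.\tag{5}$$

### A.2 The error of one stage

In this subsection the data and clusters are fixed. Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$, let $\mathcal G_t$ be generated by $\pi(1),\dots,\pi(t)$, and put $q_t=\mathbb E\|v_{\pi(t)}(R_{t-1})\|^2$.

**Lemma A.1** *For $1\le h\le J/2$, we have $\mathbb E\|R_h\|^2+\sum_{t\le h}q_t\le8h\beta^2$.*

*Proof.* By (5),

$$\|R_t\|^2+\|v_{\pi(t)}(R_{t-1})\|^2\le\|R_{t-1}\|^2+2b_{\pi(t)}^2+2\langle R_{t-1},u_{\pi(t)}\rangle .$$

For $t\le h$, the vector $\mathbb E[u_{\pi(t)}\mid\mathcal G_{t-1}]$ is the mean of $u_i$ over a uniform subset of size $J-t+1\ge J/2$. By (3), its squared $L^2$ norm is at most

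$$\frac{\|U\|^2}{J^2}+\frac2{J^2}\sum_i\|u_i\|^2\le\frac{2\beta^2}J .$$

Let $X=\max_{t\le h}\mathbb E\|R_t\|^2$, which is finite. Summing and using Cauchy–Schwarz and $2h\le J$, we obtain for every $t\le h$

$$\mathbb E\|R_t\|^2+\sum_{t'\le t}q_{t'}\le2h\beta^2+2h\beta\sqrt{2X/J}\le2h\beta^2+2\beta\sqrt{hX}.$$

Maximizing over $t$ gives $\sqrt X\le(1+\sqrt3)\beta\sqrt h$. The right-hand side is thus at most $(4+2\sqrt3)h\beta^2\le8h\beta^2$. ∎

Let $E_s=\sum_{i\in T_s}\hat\lambda_i(Q_i-\tilde P_i)$ be the error of stage $s$.

**Lemma A.2** *If $N_{s-1}=0$, then $\mathbb E\|E_s\|\le\beta N_s$. Otherwise $\mathbb E\|E_s\|\le12\beta N_s/\sqrt{N_{s-1}}$.*

*Proof.* Inequality (5) gives $\|v_i(0)\|\le b_i$, and the mean of the $b_i$ is at most $\beta$. This proves the first claim.

For the second, let $h=N_{s-1}$, $\ell=|T_s|$ and $g_t=\mathbb E[v_{\pi(t)}(R_{t-1})\mid\mathcal G_{t-1}]$. The difference $R_h-\sum_{t\le h}g_t$ is a sum of martingale differences, with squared $L^2$ norm at most $\sum_{t\le h}q_t$. Lemma A.1 gives

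$$\Big\|\sum_{t\le h}g_t\Big\|_{L^2}\le2\beta\sqrt{8h}.$$

Fix $t\le h$. Given $\mathcal G_{t-1}$, the set $T_s$ is a uniform $\ell$-subset of the remaining indices, and $g_t$ is the mean of $v_i(R_{t-1})$ over those indices. With $Y_t=\sum_{i\in T_s}v_i(R_{t-1})$, it follows from (3) that

$$\mathbb E\|Y_t-\ell g_t\|^2\le\ell q_t,\qquad\mathbb E\sum_{i\in T_s}\|v_i(R_{t-1})\|^2=\ell q_t.$$

Let $\bar Y=h^{-1}\sum_{t\le h}Y_t$. By Jensen's inequality and Lemma A.1,

$$\mathbb E\Big\|\bar Y-\frac\ell h\sum_{t\le h}g_t\Big\|^2\le\frac\ell h\sum_{t\le h}q_t\le8\ell\beta^2.$$

Given $\pi$, the terms of $E_s$ are independent and their sum has mean $\bar Y$. Hence also $\mathbb E\|E_s-\bar Y\|^2\le(\ell/h)\sum_{t\le h}q_t\le8\ell\beta^2$. Combining the three bounds,

$$\|E_s\|_{L^2}\le2\sqrt8\,\beta\big(\ell/\sqrt h+\sqrt\ell\big)\le12\beta N_s/\sqrt h,$$

because $\ell,h\le N_s$. ∎

### A.3 Proof of Theorem 3.6

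Write $j=r-s$. The schedule satisfies $x_j/\sqrt{x_{j+1}}=2^{(1-j)/2}G\sqrt J$.

If $N_{s-1}\ge1$, then $N_{s-1}\ge x_{j+1}/2$. If $N_{s-1}=0$ and $s\ge2$, then $x_{j+1}<1$. In either case, Lemma A.2 gives, conditionally on the data and clusters,

$$\mathbb E\|E_s\|\le24\cdot2^{-j/2}\,G\beta\sqrt J.\tag{6}$$

For $G=J^{\gamma_r}$ we have $x_r=2^{-r}<1$, so (6) holds for $s=1$ too.

Now $\sum_i\hat\lambda_iQ_i-\hat P=\sum_sE_s$, and the chosen weights bring the mixture at least as close to $\hat P$ as $\hat\lambda$ does. Sum (6) over $s$, apply (4), and add $\mathbb E\|\hat P-\mathbb P_{\rm mix}\|\le n^{-1/2}$. The total is at most $CJ^{\gamma_r}\tau$. ∎

### A.4 The upper bound in Theorem 3.5

Take $\chi=n^{-1/2}$, so that $\tau\le3\Delta/\sqrt J$. If $G_r=J^{\gamma_r}$, Theorem 3.6 applies. This includes the case $r=1$, $\Delta\le J^{-1/2}$.

Otherwise $r\ge2$, and we run Algorithm 1 with $G=\Delta^{-2^{1-r}}$. Since $G^{2^r}=\Delta^{-2}$, we have $N_1\le JG^2\Delta^2/2$. We compare the chosen weights with weights that discard the first stage.

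Let $W=\sum_{i\notin T_1}\hat\lambda_i$ and $z_i=\hat\lambda_i(\tilde P_i-\hat P)$. The $z_i$ sum to zero, so for $W>0$,

$$W\Big(\sum_{i\notin T_1}\frac{\hat\lambda_i}WQ_i-\hat P\Big)=\sum_{s\ge2}E_s-\sum_{i\in T_1}z_i.$$

By (4) and (6), the first sum on the right has expected norm at most $CG\Delta/\sqrt J$. By (3) and $\|z_i\|\le2\hat\lambda_i$, the second has expected squared norm at most

$$\frac{4N_1}J\Big(\frac1J+\frac1n\Big)\le\frac{4G^2\Delta^2}J.$$

Given $\pi$, the variable $nW$ is binomial with success probability $1-N_1/J\ge1/2$. Chebyshev's inequality gives $\Pr(W<1/4)\le4/n$, and on that event the MMD is at most $2$. Hence

$$\mathbb E\Big\|\sum_iw_iQ_i-\hat P\Big\|\le CG\Delta/\sqrt J+8/n.$$

Adding $n^{-1/2}\le\Delta/\sqrt J$ completes the proof. ∎

## B Proof of the lower bound in Theorem 3.5

We use the instances of Section 5. The Gram matrix of the kernel on $3\mathbb Z$ has unit diagonal and off-diagonal row sums at most $2\sum_{l\ge1}e^{-9l^2/2}<3/4$. Thus every finitely supported signed measure $\mu$ on $3\mathbb Z$ satisfies

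$$\|\mu\|\ge\tfrac12\|\mu\|_2,\tag{7}$$

where $\|\mu\|_2$ is the Euclidean norm of its masses.

The skeleton is regular with probability at least $1/2$ when $C_0$ is large. Indeed, Chernoff bounds show that some $n_i$ is out of range with probability at most $2Je^{-m/8}$. In case (b), each non-tag count is binomial with mean at most $\epsilon m/16$, so some count is too large with probability at most $Je^{-\epsilon m/16}\le Je^{-\sqrt m/16}$. Finally, (1) gives $np_j\ge2^{j+9}\epsilon m$, so by Chebyshev's inequality some $M_j$ is out of range with probability at most $\sum_j4/(np_j)\le1/64$.

From now on we condition on a regular skeleton. The signs $\sigma_j$ remain independent and uniform.

### B.1 Few clusters reveal little

**Lemma B.1** *Suppose a randomized algorithm adaptively opens at most $h_j$ clusters and outputs $\Psi\in\{-1,0,1\}$. Then $\mathbb E[\Psi\sigma_j]\le2^{-j}/4$.*

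*Proof.* Condition further on the other signs and on the values of all points outside scale $j$. Write $h=h_j$ and $\eta=\eta_j$. It suffices to bound by $2^{-j}/4$ the total variation distance between the laws of the algorithm's observations under $\sigma_j=1$ and $\sigma_j=-1$.

*Case (a).* The algorithm sees at most $2mh$ points of scale $j$. Each contributes Kullback–Leibler divergence $\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2$. The chain rule and Pinsker's inequality bound the distance by $2\eta\sqrt{mh}=2^{-j}/32$.

*Case (b).* The points retained by each cluster are determined by the skeleton. Whichever clusters it opens, the algorithm receives blocks drawn uniformly without replacement. We may assume that it draws exactly $h$.

Write $M=M_j$. The list of blocks is determined by the number of copies of $a_j^+$. Under $\sigma_j=\pm1$ this number is $S_\pm\sim\mathrm{Bin}(M,(1\pm\eta)/2)$. Couple these so that $S_-\le S_+$; then $\mathbb E(S_+-S_-)=M\eta$. Regularity and (1) give

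$$\frac{2^{-j}J}{32}\le\frac ML\le\frac{2^{-j}J}4,\qquad2^{-j}J\ge2^{14+j}h.$$

By Chebyshev's inequality, the event $\{S_-\ge M/4,\ S_+\le3M/4\}$ fails with probability at most $32/M\le2^{-j}/16$. Fix $S_-$ and $S_+$ in this event.

Call a block *negative* if it consists only of copies of $a_j^-$, and *positive* if it consists only of copies of $a_j^+$. For each of these two kinds, the number of blocks common to both lists is at least

$$\frac M{4L}-2\ge q:=\frac{2^{-j}J}{256}\ge2h.$$

The two sorted lists differ on an interval of $S_+-S_-$ positions. This interval contains $d\le(S_+-S_-)/L$ whole blocks, which change from negative to positive, and it meets at most two other blocks.

Form an intermediate list from the $S_-$ list by changing only those $d$ blocks. It differs from the $S_+$ list in at most two blocks, so the corresponding laws of $h$ draws are at distance at most $2h/J\le2^{-13}2^{-j}$.

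Next compare the $S_-$ list with the intermediate list. After any common history of $t<h$ draws, the laws of the next draw differ only in the probabilities of a negative and of a positive block. Each of these differs by $d/(J-t)$ and is at least $(q-t)/(J-t)$ under both laws. The chi-square divergence is therefore at most

$$\frac{2d^2}{(J-t)(q-t)}\le\frac{8d^2}{Jq}.$$

Chi-square divergence dominates Kullback–Leibler divergence. The chain rule and Pinsker's inequality thus bound the distance for $h$ draws by

$$2d\sqrt{\frac h{Jq}}=\frac{32\cdot2^{j/2}\,d\sqrt h}J.$$

Since $\mathbb E(S_+-S_-)/L\le2^{-j}J\eta/4$, the average of this bound over the coupling is at most $8\cdot2^{-j/2}\eta\sqrt h\le2^{-j}/8$.

By convexity of total variation, the overall distance is at most $(1/16+2^{-13}+1/8)2^{-j}\le2^{-j}/4$. ∎

### B.2 Early generators force an error

Fix a procedure. Let $B_j$ be the set of generators whose stage begins with fewer than $h_j$ clusters already opened.

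**Lemma B.2** *Let $K_0,\dots,K_{D-1}>0$. Suppose that in every run, $|B_j|\ge K_j$ for some $j$. Then, for any rule choosing the probability vector $w$, even one that knows $\sigma$,*

$$\mathbb E\Big\|\sum_iw_iQ_i-\mathbb P_{\rm mix}\Big\|\ge c\min_j\min\Big\{\frac{\sqrt{K_j}}J,\ \frac{4^{-j}\Delta K_j}{J\sqrt{h_j}}\Big\}.$$

*Proof.* Let $j^*$ be the largest $j$ with $|B_j|\ge K_j$. Write $Q_i=\mathbb P_{i,\hat\theta_i}$, and call $i$ *wrong at scale $j$* if $\operatorname{sign}(\hat\theta_{ij})\ne\sigma_j$, where $\operatorname{sign}(0)=1$. Let $f$ be the fraction of $B_{j^*}$ that is wrong at scale $j^*$.

For each $j$ we build a test $\Psi_j$. Simulate the procedure until it selects a set $T_s$ that would bring the number of opened clusters to at least $h_j$, and stop before opening that set. This determines $B_j$. Since the thresholds are non-increasing, it also determines every $B_{j'}$ with $j'>j$, and hence whether $j^*=j$.

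If $j^*\ne j$, output $0$. Otherwise choose $i$ uniformly in $B_j$, open its cluster if necessary, compute $Q_i$ and output $\operatorname{sign}(\hat\theta_{ij})$. The test opens at most $h_j$ clusters, so Lemma B.1 gives

$$\mathbb Ef=\sum_j\Pr(\Psi_j=-\sigma_j)=\frac12\sum_j\big(\Pr(j^*=j)-\mathbb E[\Psi_j\sigma_j]\big)\ge\frac14.$$

Consequently $\Pr(f\ge1/8)\ge1/8$. On that event, with $j=j^*$, some set $\mathcal W$ of at least $K_j/8$ generators is wrong at scale $j$.

Let $\mu=\sum_iw_iQ_i-\mathbb P_{\rm mix}$. We have $\sigma_j\hat\theta_{ij}\le\eta_j$ for all $i$, and $\sigma_j\hat\theta_{ij}\le0$ for $i\in\mathcal W$. Therefore

$$|\mu(a_j^+)-\mu(a_j^-)|\ge p_j\eta_j\sum_{i\in\mathcal W}w_i,\qquad|\mu(o_i)|\ge\tfrac12|w_i-1/J|.$$

If $\sum_{i\in\mathcal W}w_i\ge|\mathcal W|/(2J)$, the first inequality gives $\|\mu\|_2\ge p_j\eta_j|\mathcal W|/(3J)$. Otherwise the second inequality and Cauchy–Schwarz give $\|\mu\|_2\ge\sqrt{|\mathcal W|}/(4J)$. The claim follows from (2) and (7). Removing the conditioning on regularity costs a factor of at most two. ∎

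### B.3 Choice of the scales

Write $G=G_r$.

*Suppose $G<2^{10}$.* Take $D=1$ and $h_0=K_0=\lfloor2^{-14}J\rfloor$, which is positive for $C_0\ge2^{14}$. In any schedule, the first $K_0$ generators, ordered by stage, belong to $B_0$. Lemma B.2 gives a lower bound $c\Delta/\sqrt J\ge2^{-10}c\,\Delta G/\sqrt J$.

*Suppose $G\ge2^{10}$.* Take $D=r$ and

$$K_j=16^jJ\,G^{2-2^{j+1}}\quad(0\le j\le r),\qquad h_j=\lceil K_{j+1}\rceil\quad(0\le j<r).$$

The $K_j$ decrease from $K_0=J$, and $K_r\ge1$ because $G\le J^{\gamma_r}$. Moreover,

$$h_j\le2K_{j+1}\le2J(16/G^2)^{j+1}\le2^{-14}4^{-j}J,$$

so (1) holds.

In any run, let $N_s$ be the number of clusters opened by the end of stage $s$, with $N_0=0$. Let $j$ be the largest index in $\{0,\dots,r-1\}$ with $N_{r-j}\ge K_j$. It exists because $N_r=K_0$. By maximality, or because $N_0=0$, we have $N_{r-j-1}<K_{j+1}\le h_j$. All generators of the first $r-j$ stages thus belong to $B_j$, and the hypothesis of Lemma B.2 holds.

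For every $j<r$,

$$\frac{4^{-j}\Delta K_j}{J\sqrt{h_j}}\ge\frac{4^{-j}\Delta K_j}{J\sqrt{2K_{j+1}}}=\frac{\Delta G}{4\sqrt{2J}}.$$

Also $G^{2^r}\le\Delta^{-2}$, so $K_j\ge K_{r-1}\ge JG^{2-2^r}\ge JG^2\Delta^2$. That is, $\sqrt{K_j}/J\ge\Delta G/\sqrt J$. Lemma B.2 now gives the bound $c\Delta G/\sqrt J$.

In both cases the families depend only on $(n,J,\epsilon,r)$, are convex and have at most $r$ parameters. The worst-case risk is at least its average over $\sigma$, which completes the proof. ∎

## C Proof of Proposition 3.8

Give each stage its own pair $a_s^\pm\in3\mathbb Z$ and its own independent uniform sign $\sigma_s$. Let $\eta=1/(64\sqrt m)$. For $i\in T_s$, let $\mathcal F_i$ consist of the distributions

$$\tfrac12\delta_{o_i}+\tfrac{1+\theta}4\delta_{a_s^+}+\tfrac{1-\theta}4\delta_{a_s^-},\qquad|\theta|\le\eta,$$

with true parameter $\sigma_s\eta$. Use the true clusters, and condition on a skeleton with all $n_i\le2m$. Such skeletons have total probability at least $1/2$.

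Earlier stages carry no information about $\sigma_s$. As in case (a) of Lemma B.1, the parameter $\hat\theta_i$ released by $i\in T_s$ therefore has the wrong sign with probability at least $(1-1/32)/2\ge1/4$. Let $\mathcal W_s\subseteq T_s$ be the set of generators with the wrong sign.

Let $\mu=\sum_iw_iQ_i-\mathbb P_{\rm mix}$, and let $\mu_s$ be its restriction to $a_s^\pm$ and the tags of $T_s$. Put $e_s^2=\sum_{i\in T_s}(w_i-1/J)^2$, so that $e_s/2$ is the Euclidean norm of $\mu$ on those tags. Since $m\ge J$, we have $\eta\sqrt{|T_s|}\le1$. Cauchy–Schwarz gives

$$2\sigma_s\big(\mu(a_s^+)-\mu(a_s^-)\big)=\sum_{i\in T_s}w_i\sigma_s\hat\theta_i-\frac{\eta|T_s|}J\le e_s-\frac{\eta|\mathcal W_s|}J.$$

It follows that

$$\frac{\eta|\mathcal W_s|}J\le e_s+2|\mu(a_s^+)-\mu(a_s^-)|\le4\|\mu_s\|_2.$$

The measures $\mu_s$ have disjoint supports, so

$$\|\mu\|_2\ge\frac1{\sqrt r}\sum_s\|\mu_s\|_2\ge\frac\eta{4J\sqrt r}\sum_s|\mathcal W_s|.$$

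Finally, $\mathbb E\sum_s|\mathcal W_s|\ge J/4$. By (7), the expected error is at least $c\eta/\sqrt r$, which is of order $\sqrt{J/(rn)}$. ∎
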